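\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[font=small,labelfont=bf]{caption}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\Ni}{N_{\mathrm{i}}}

\title{Controllability of complex networks: a direct proof that input node placement restricting the longest control chain is NP-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Keeping every node of a directed network close to an input node is a useful way to lower the energy needed for control.
Alizadeh, P\'osfai and Ghasemi proved that it is NP-complete to decide whether $M$ input nodes can ensure structural controllability while reaching every node within $\ell$ steps.
Their proof imports the hardness of the dominating set problem and a maximum matching algorithm.
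We give a short proof that needs neither and relies only on the NP-completeness of satisfiability.
We turn the literals and clauses of a formula into the nodes of a network whose valid input sets of the prescribed size are exactly the satisfying assignments.
Lengthening the cycles of this network shows that the problem remains NP-complete for each fixed $\ell\geq1$, even for networks without self-loops.
\end{abstract}

\section{Introduction}

Structural controllability lets us decide from the wiring of a network alone whether a set of input nodes can steer its linear dynamics~\cite{lin,liu}.
A small input set, however, may demand a very large control energy.
This energy has been linked to the longest control chain (LCC), the distance from the input set to the node farthest from it~\cite{chen}.
Alizadeh, P\'osfai and Ghasemi~\cite{apg} therefore asked for the fewest input nodes that ensure controllability with an LCC of length at most $\ell$, and proved that the decision version of this problem is NP-complete.

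Their proof rests on two outside results.
For membership in NP, it tests a proposed input set with a maximum matching algorithm~\cite{hk}.
For hardness, it attaches a self-loop to every node and appeals to the NP-hardness of the dominating set problem.
The self-loop step is short because the difficulty lies in the cited result, which the standard reference obtains from satisfiability (SAT) through 3-SAT and vertex cover~\cite{gj}.

Here we remove both ingredients.
The matching algorithm is unnecessary once the matching itself serves as the certificate.
The chain of reductions can be replaced by a single one, which is about as long as the self-loop step but starts from SAT.
It has one node per literal, one node per clause, and no auxiliary nodes.

We collect the definitions and credit earlier constructions in Sec.~\ref{sec:setup}.
Section~\ref{sec:proof} contains the complete proof of the theorem of Ref.~\cite{apg}.
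In Sec.~\ref{sec:further} we extend the argument to each fixed $\ell$ and to networks without self-loops, and Sec.~\ref{sec:conclusion} closes with a summary.

\section{Problem setup and background}\label{sec:setup}

Let $\set G(\set V,\set E)$ be a directed network with $N$ nodes and links $\set E\subseteq\set V\times\set V$.
A \emph{matching} is a set of links with distinct starting points and distinct endpoints, and the nodes at which none of its links point are \emph{unmatched}.
For an integer $\ell\geq1$, a set $\set S\subseteq\set V$ is a \emph{valid input node set} if
\begin{itemize}
\item[(i)] \textbf{Controllability constraint:} $\set S$ is the set of unmatched nodes of some matching;
\item[(ii)] \textbf{LCC constraint:} every node can be reached from $\set S$ by a directed path of at most $\ell$ links.
\end{itemize}
Paths of length zero are allowed.
We say that $\set S$ \emph{dominates} a node if it contains the node or one of its in-neighbors, so for $\ell=1$ condition (ii) asks that $\set S$ dominate every node.

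Reference~\cite{apg} phrases the same conditions using two auxiliary graphs.
It states (i) in the bipartite representation of $\set G$, which has an edge $v^+w^-$ for each link $v\to w$; there, $w$ is unmatched if $w^-$ is not covered.
It states (ii) as domination in the accessibility graph $\set G_\ell$, which has a link $v\to w$ whenever $w$ is within $\ell$ steps of $v$.
We work with $\set G$ directly.

The only theorem we cite in our proofs is the Cook--Levin theorem~\cite{cook,gj}: \emph{it is NP-complete to decide whether a Boolean formula in conjunctive normal form is satisfiable.}
Such a formula has $n\geq1$ variables and $m$ clauses.
Each variable $z$ has two literals, $z$ and $\bar z$, and each clause is a non-empty set of literals.
We identify a truth assignment with its set of true literals, one from each pair $\{z,\bar z\}$.
An assignment satisfies the formula if it meets every clause.

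Our construction draws on several earlier ideas.
Using a perfect matching to make condition (i) automatic is the idea behind the self-loops of Ref.~\cite{apg}.
Representing variables by directed 2-cycles and clauses by directed cycles goes back to Chv\'atal's reduction for kernels of digraphs~\cite{chvatal}.
Letting $n$ variable gadgets use up a budget of $n$ nodes is the argument of the textbook reduction from 3-SAT to undirected domination~\cite{hhs}; related reductions exist for acyclic digraphs~\cite[Theorem~3.3]{bai} and for distance domination in undirected graphs~\cite{bujtas}.
The textbook gadget is a triangle, whose third node forces a choice but may itself be chosen.
With directed links this node can be dropped, and solutions then coincide with assignments.

Hardness is also known when one bounds the structural controllability index instead of the LCC: selecting the fewest input nodes is NP-hard for each fixed index bound of at least three~\cite{han}.
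That constraint is a rank condition and defines a different problem.

\section{Complexity of the LCC-constrained minimum input problem}\label{sec:proof}

The following is the theorem of Ref.~\cite[Supplementary Information, Sec.~S1]{apg}.
We first give a certificate and then reduce SAT to the problem (Fig.~\ref{fig:reduction}).

\begin{theorem}\label{thm:main}
Given a directed network $\set G$ and positive integers $\ell$ and $M$, it is NP-complete to decide whether $\set G$ has a valid input node set $\set S$ with $|\set S|=M$.
\end{theorem}

\begin{proof}
The problem is in NP, with the matching as the certificate: we check that it is a matching and leaves $M$ nodes unmatched, and we test (ii) by one breadth-first search from this set of nodes.

For hardness, take a formula with $n$ variables, and set $\ell=1$ and $M=n$.
The nodes of $\set G$ are the literals and the clauses.
Each literal points at its negation and at the clauses containing it, and each clause points at itself.

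The links $z\to\bar z$ and $\bar z\to z$, together with the self-loops, form a matching with no unmatched node.
Deleting those that point at $\set S$ shows that every set $\set S$ satisfies (i).

No link enters a pair $\{z,\bar z\}$ from outside.
Hence a set of $n$ nodes dominates all literals if and only if it consists of one literal from each of the $n$ pairs, that is, it is an assignment.
An assignment dominates a clause if and only if it contains a literal of that clause.
The valid input node sets of size $n$ are therefore exactly the satisfying assignments.
As $\set G$ is built in polynomial time, the problem is NP-hard.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,
  nd/.style={circle,draw,minimum size=7.5mm,inner sep=0pt},
  inp/.style={nd,fill=green!35}]
\node[nd]  (p1) at (0,1.6)   {$z_1$};
\node[inp] (n1) at (1.6,1.6) {$\bar z_1$};
\node[nd]  (p2) at (3.4,1.6) {$z_2$};
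\node[inp] (n2) at (5.0,1.6) {$\bar z_2$};
\node[inp] (p3) at (6.8,1.6) {$z_3$};
\node[nd]  (n3) at (8.4,1.6) {$\bar z_3$};
\node[nd]  (ca) at (2.5,0)   {$c$};
\node[nd]  (cb) at (5.9,0)   {$c'$};
\path[->] (p1) edge[bend left=20] (n1)
          (p2) edge[bend left=20] (n2)
          (n3) edge[bend left=20] (p3)
          (n1) edge (ca) (p2) edge (ca)
          (n2) edge (cb) (p3) edge (cb);
\path[->,red,thick] (n1) edge[bend left=20] (p1)
          (n2) edge[bend left=20] (p2)
          (p3) edge[bend left=20] (n3)
          (ca) edge[loop left] (ca)
          (cb) edge[loop right] (cb);
\end{tikzpicture}
\caption{\textbf{A formula as a network.}
The clauses are $c=\bar z_1\vee z_2$ and $c'=\bar z_2\vee z_3$.
The satisfying assignment $\{\bar z_1,\bar z_2,z_3\}$ (green nodes) is the unmatched set of a matching (red links) and dominates every node.}
\label{fig:reduction}
\end{figure}

\section{Further results}\label{sec:further}

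The hard instances above, like those of Ref.~\cite{apg}, have $\ell=1$ and contain self-loops.
Longer cycles remove both restrictions.
Nothing in this section is needed for Theorem~\ref{thm:main}.

\subsection{Fixed length of the LCC}

\begin{theorem}\label{thm:fixed}
For each fixed integer $\ell\geq1$, the problem of Theorem~\ref{thm:main} is NP-complete for networks without self-loops.
The same holds if $|\set S|=M$ is replaced by $|\set S|\leq M$.
\end{theorem}

\begin{proof}
The matching is again a certificate.
Given a formula, set $M=n$ and take $n+m$ disjoint directed cycles with $\ell+1$ nodes each, one for every variable and one for every clause.
In the cycle of a variable $z$, name two distinct nodes $z$ and $\bar z$.
Write the cycle of a clause $c$ as $c_0\to c_1\to\dots\to c_\ell\to c_0$, and add links from each literal of $c$ to $c_0$ and to $c_1$.
This network has no self-loops and is built in polynomial time.
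The cycle links form a matching with no unmatched node, so, as before, every set satisfies (i).

A satisfying assignment has $n$ nodes and meets condition (ii).
Indeed, each true literal reaches all of its own cycle within $\ell$ steps, and a true literal of a clause $c$ reaches $c_0$ in one step and $c_j$ in $j$ steps for $1\leq j\leq\ell$.

Conversely, let $\set S$ be valid with $|\set S|\leq n$.
No link enters a variable cycle from outside, so $\set S$ consists of exactly one node from each variable cycle.
In particular, the literals in $\set S$ can be extended to an assignment.
For a clause $c$, every path from $\set S$ to $c_\ell$ passes through a literal of $c$ and needs at least $\ell$ further steps.
By (ii), one such path has at most $\ell$ links, so it starts at that literal.
Thus $\set S$ contains a literal of every clause, and the formula is satisfiable.
\end{proof}

\subsection{Cost of restricting the LCC}

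Let $\Ni(\ell)$ be the minimum size of a valid input node set, and let $\Ni(\infty)$ be the minimum when (ii) allows paths of any length.
Reference~\cite{apg} measures the cost of the constraint by
\begin{equation}
C(\ell)=\frac{\Ni(\ell)-\Ni(\infty)}{N},
\end{equation}
and finds that it vanishes for many real networks.
In general, this property is hard to recognize.

\begin{corollary}
For each fixed integer $\ell\geq1$, it is NP-hard to decide whether a directed network without self-loops has $C(\ell)=0$.
\end{corollary}

\begin{proof}
Consider the network in the proof of Theorem~\ref{thm:fixed}.
Every variable cycle needs an input node.
Any assignment satisfies (i) and reaches all variable cycles, and hence all clause cycles, since the clauses are non-empty.
Therefore $\Ni(\infty)=n$, while $\Ni(\ell)=n$ if and only if the formula is satisfiable.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

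The NP-completeness of the LCC-constrained minimum input problem follows from the Cook--Levin theorem in one step: in the network of literals and clauses, placing $n$ valid inputs is the same as choosing a satisfying assignment.
The same argument, with longer cycles, covers each fixed $\ell$ and networks without self-loops.

These are worst-case statements.
Our networks are covered by disjoint cycles, so the controllability constraint is automatic and all of the difficulty comes from the LCC constraint.
The results therefore do not conflict with the good performance of leaf removal on the model and real networks studied in Ref.~\cite{apg}.

\end{document}
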